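\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\title{Strong convergence forces Tikhonov regularization: inertial dynamics, primal-dual systems and fixed-step methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tikhonov terms are added to optimization dynamics in Hilbert spaces to obtain strong convergence. We prove that they are necessary. We consider all methods, in continuous or discrete time, whose state is a prescribed linear combination of past gradients with nonnegative limiting weights. If such a method converges strongly on every solvable smooth convex problem, then it contains a Tikhonov term, in an intrinsic sense. Consequently Nesterov's method, FISTA and the heavy ball method can fail to converge strongly, and no choice of viscous damping and time scaling repairs this. Neither of the two Tikhonov terms in the primal-dual system of Zhu, Hu and Fang can be removed. For weakly convergent Mann iterations our condition is also sufficient, and the limit is then the projection of an anchor onto the solution set. Finally, the bias caused by regularization is unavoidable. On finite systems of linear inequalities, a strongly convergent fixed-step method with nonnegative weights can have gradient rate $\mathcal{O}(k^{-2})$, but not $\mathcal{O}(k^{-2}\log^{-1-\delta}k)$ for any $\delta>0$.
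\end{abstract}

\noindent\textbf{Keywords:} Tikhonov regularization; Strong convergence; Inertial primal-dual dynamical system; Nesterov's method; Mann iteration; Minimal norm solution.

\section{Introduction}

Throughout, $\mathcal{X}$ and $\mathcal{Y}$ are real Hilbert spaces, $f:\mathcal{X}\to\mathbb{R}$ is convex with a Lipschitz continuous gradient, $A:\mathcal{X}\to\mathcal{Y}$ is bounded and linear, and $b\in\mathcal{Y}$. We are concerned with the problem
\begin{equation}\label{P}
\min_{x\in\mathcal{X}} f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
whose set of primal-dual solutions is denoted by $\Omega$. In the unconstrained case $A=0$, $b=0$, much work has been devoted to the inertial system
\begin{equation}\label{IGS}
\ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\nabla f(x(t))+\epsilon(t)x(t)=0,\qquad t\ge t_0>0.
\end{equation}
For $\epsilon=0$ and $\beta=1$, weak convergence to a minimizer was proved by Alvarez \cite{Alv} for constant positive damping, and by Attouch et al.\ \cite{ACPR} for $\gamma(t)=\alpha/t$ with $\alpha>3$. Convergence of the iterates of Nesterov's original method was obtained recently by Jang and Ryu \cite{JR} and by Bo\c{t} et al.\ \cite{BFN}; in Hilbert spaces it is weak convergence \cite{BFN}. Strong convergence is known under extra structure, for instance for affinely constrained quadratic problems \cite{BBGM}. For general $f$ it has been obtained by adding a slowly vanishing Tikhonov term $\epsilon(t)x(t)$, as in Attouch and Czarnecki \cite{AC}. The first-order counterparts are the regularized flow studied by Cominetti et al.\ \cite{CPS} and Halpern's iteration \cite{Hal,Wit}.

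The situation for problem \eqref{P} is similar. Unregularized inertial primal-dual systems have fast rates \cite{ZLC,HHF}, and Bo\c{t} and Nguyen \cite{BN21} established weak convergence for one of them. Extending the work of Chbani et al.\ \cite{CRB}, Zhu, Hu and Fang \cite{ZHF} studied
\begin{equation}\label{PD}
\begin{cases}
\ddot x+\dfrac{\alpha}{t^q}\dot x+t^s\Big(\nabla f(x)+A^*\lambda+\dfrac{c_1}{t^p}x\Big)=0,\\[2mm]
\dot\lambda-t^{q+s}\Big(A(x+\theta t^q\dot x)-b-\dfrac{c_2}{t^p}\lambda\Big)=0
\end{cases}
\end{equation}
with $c_1=c_2>0$. For $\alpha>0$, $\alpha\theta>1$, $0\le q<1$, $0<p<1-q$ and $p-q-1<s<1-3q$, they proved strong convergence of $(x(t),\lambda(t))$ to the element of $\Omega$ of least norm. Their rates for the objective and the constraint are at best $\mathcal{O}(t^{-p})$, the size of the regularization. Faster rates and more general coefficients have since been obtained in \cite{LX,MLX}, again by means of Tikhonov terms.

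These are all sufficient conditions, and they leave three questions. Could a better design give strong convergence without regularization? Are both Tikhonov terms in \eqref{PD} needed? Must strong convergence be paid for by a slowly decaying bias? The classical counterexamples to strong convergence concern particular schemes without inertia: the averaged iteration \cite{GL}, the gradient flow \cite{Bai}, the proximal point algorithm \cite{Gul} and projection methods \cite{Hun,BMR}. They say nothing about other designs, and we know of no published counterexample for Nesterov's method.

In the proof of \cite[Lemma 3.2]{ZHF} the dual equation of \eqref{PD} is integrated, and the Tikhonov term becomes a kernel that discounts the past. We take such a kernel as the description of a method. Placing the origin at the starting point, we study
\begin{equation}\label{M}
x(t)=-\int_{\tau<t}H(t,\tau)\nabla f(x(\tau))\,d\tau ,
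\end{equation}
where the integral is a sum in discrete time. In that case \eqref{M} is the general fixed-step first-order method \cite{DT}. Definition \ref{def} says, in terms of $H$ alone, when \eqref{M} contains a Tikhonov term. We obtain the following results.

\textbf{(a)} Every strongly convergent method whose weights have nonnegative limits contains a Tikhonov term (Theorem \ref{main}). Hence Nesterov's method and the heavy ball method are not strongly convergent for any nonnegative parameters. System \eqref{IGS}, with arbitrary coefficients, can be strongly convergent only if all its solutions for $f=0$ tend to the origin.

\textbf{(b)} The convergence theorem of \cite{ZHF} fails if either $c_1$ or $c_2$ is set to zero, even if one asks only for strong convergence to some element of $\Omega$ (Theorem \ref{both}).

\textbf{(c)} For weakly convergent Mann iterations the condition in (a) is necessary and sufficient for strong convergence. The limit is then the projection of an anchor which is determined, uniformly over all problems, by the first steps (Theorem \ref{mann}).

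\textbf{(d)} No strongly convergent fixed-step method with $H\ge0$ converges linearly on all finite systems of linear inequalities. The best possible gradient rate on these problems is $k^{-2}$, up to logarithmic factors (Theorem \ref{bias} and Example \ref{sharp}).

Section 2 introduces the class of methods and a geometric lemma. The theorems are proved in Section 3, and Section 4 illustrates their sharpness.

\section{Preliminary results}

Fix $L>0$. Let $\F_L$ be the set of convex functions on $\ell^2$ that have a minimizer and an $L$-Lipschitz gradient. Write $r_\pm=\max\{\pm r,0\}$. We call $f\in\F_L$ a \emph{polyhedral problem} if $\min f=0$ and $f$ is a finite sum $\frac12\sum_j\mu_j(\ip{n_j}{x}-b_j)_-^2$ with $\mu_j>0$. Such a problem is finite dimensional, and Hoffman's bound \cite{Hof} gives
\begin{equation}\label{hof}
f(x)\ge\kappa_f\dist(x,\operatorname{argmin}f)^2\quad\text{for some }\kappa_f>0.
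\end{equation}
In particular, gradient descent solves it at a linear rate.

A \emph{method} is an equation \eqref{M}, where time runs over $[t_0,+\infty)$ and $H$ is continuous, or over $\{0,1,2,\dots\}$ and $H$ is arbitrary. The real kernel $H$ does not depend on $f$. The method is \emph{strongly convergent} if, for every $f\in\F_L$, $x(t)$ converges in norm to a minimizer $x(\infty)$ of $f$. We write $(H\xi)(t)=\int_{\tau<t}H(t,\tau)\xi(\tau)\,d\tau$.

\begin{lemma}\label{cont}
For $f\in\F_L$, equation \eqref{M} has a unique continuous solution. If $f_n\in\F_L$ and $\nabla f_n\to\nabla f$ uniformly on bounded sets, then the corresponding solutions satisfy $x_n(t)\to x(t)$ for every $t$.
\end{lemma}

\begin{proof}
Existence and uniqueness follow by recursion or by Picard iteration. On a bounded time interval where $|H|\le M$, we have
$\|x_n(t)-x(t)\|\le ML\int_{\tau<t}\|x_n(\tau)-x(\tau)\|\,d\tau+o(1)$
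uniformly in $t$. Gronwall's lemma concludes the proof.
\end{proof}

The following assumption says that the eventual effect of a gradient is never a step uphill. It allows $H$ itself to change sign.

\begin{assumption}\label{ass}
For every $\tau$, the limit $h(\tau)=\lim_{t\to+\infty}H(t,\tau)$ exists in $[0,+\infty]$.
\end{assumption}

We use the convention $0\cdot\infty=0$.

\begin{definition}\label{def}
Under Assumption \ref{ass}, a locally bounded measurable function $\epsilon\ge0$ is a \emph{Tikhonov coefficient} of $H$ if $(H\epsilon)(t)$ has a finite limit as $t\to+\infty$ and
\[
\lim_{t\to+\infty}(H\epsilon)(t)\ne\int h(\tau)\epsilon(\tau)\,d\tau .
\]
\end{definition}

\begin{remark}\label{flow}
The left side is the displacement produced by the force $\epsilon$. The right side is the part of it that would remain if the force were switched off at a late time. They differ when the method pulls the state back. For the flow $\dot x+\nabla f(x)+\epsilon(t)x=0$ with $\int\epsilon=+\infty$, we have $H(t,\tau)=\exp(-\int_\tau^t\epsilon)$, $h=0$ and $H\epsilon\to1$, so $\epsilon$ is a Tikhonov coefficient. The definition parallels the distinction between coregular and conull matrices in summability theory \cite{Wil}.
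\end{remark}

\begin{lemma}\label{dom}
Suppose that Assumption \ref{ass} holds and $H\ge0$. Then every Tikhonov coefficient satisfies $\int h\epsilon<\lim H\epsilon$. If $H(t,\tau)\le Ch(\tau)$ for some constant $C$, there is no Tikhonov coefficient.
\end{lemma}

\begin{proof}
Let $\epsilon\ge0$ and let $H\epsilon$ have a finite limit. Fatou's lemma gives $\int h\epsilon\le\lim H\epsilon<+\infty$. If $H\le Ch$, dominated convergence gives equality.
\end{proof}

We next discretize the curve used by Hundal \cite{Hun}, which joins the basis vectors $e_1,e_2,\dots$ of $\ell^2$ by quarter circles. List the pairs $(m,i)$ with $m\ge1$ and $0\le i<m^2$ in lexicographic order by $l=0,1,2,\dots$. For the $l$-th pair put $\delta_l=\pi/(2m^2)$ and
\[
v_l=\cos(i\delta_l)e_m+\sin(i\delta_l)e_{m+1},\qquad n_l=-\sin(i\delta_l)e_m+\cos(i\delta_l)e_{m+1}.
\]
Then $v_l\rightharpoonup0$, $\ip{n_l}{v_l}=0$, and
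\begin{equation}\label{geo}
v_{l+1}=\cos\delta_l\,v_l+\sin\delta_l\,n_l,\qquad
\ip{n_j}{v_l}\ge0\ \ (j\le l),\qquad
\ip{n_j}{v_l}=0\ \ (j<l-12\,l^{2/3}).
\end{equation}
Indeed, for $j\le l$ the product $\ip{n_j}{v_l}$ is the sine of an angle in $[0,\pi/2]$ if $j$ and $l$ belong to the same arc. It is a product of two nonnegative cosines if they belong to consecutive arcs, and it is zero otherwise. If $l\ge1$ belongs to arc $m$, then $l\ge(m-1)^3/3$, so arcs $m-1$ and $m$ contain at most $2m^2\le12\,l^{2/3}$ indices.

\begin{lemma}\label{spiral}
Let $m_0\ge6$ and let $l_0$ be the index with $v_{l_0}=e_{m_0}$. Suppose that $w_l\in\ell^2$ and $\eta_l\ge0$ satisfy $\sum_{l\ge l_0}\eta_l\le\frac1{12}$, $\ip{w_{l_0}}{v_{l_0}}\ge1-\eta_{l_0}$, and
\[
\ip{w_l}{n_l}\ge-\eta_l,\qquad \ip{w_{l+1}-w_l}{v_{l+1}}\ge-\eta_l,\qquad\forall l\ge l_0 .
\]
Then $\ip{w_l}{v_l}\ge\frac12$ for all $l\ge l_0$. In particular, $(w_l)$ does not converge strongly.
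\end{lemma}

\begin{proof}
By \eqref{geo},
$\ip{w_{l+1}}{v_{l+1}}\ge\ip{w_l}{v_{l+1}}-\eta_l\ge\cos\delta_l\ip{w_l}{v_l}-2\eta_l$.
Moreover,
\[
\prod_{l\ge l_0}\cos\delta_l\ge1-\frac12\sum_{l\ge l_0}\delta_l^2\ge1-\frac{\pi^2}{8}\sum_{m\ge6}\frac1{m^2}\ge\frac34 .
\]
Hence $\ip{w_l}{v_l}\ge\frac34-3\sum_{j\ge l_0}\eta_j\ge\frac12$. The last claim follows from $v_l\rightharpoonup0$.
\end{proof}

\section{Convergence analysis}

The first theorem makes no assumption on the kernel. It says that the limit of a strongly convergent method is never obtained by accumulating gradients with fixed nonnegative weights.

\begin{theorem}\label{main}
Let \eqref{M} be strongly convergent, and let $h$ be any measurable function of time with values in $[0,+\infty]$. Then there are a polyhedral problem $f$ and a unit vector $v$ such that $\epsilon(\tau):=-\ip{\nabla f(x(\tau))}{v}$ is nonnegative and
\[
\lim_{t\to+\infty}(H\epsilon)(t)=\ip{x(\infty)}{v}\ne\int h(\tau)\epsilon(\tau)\,d\tau .
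\]
In particular, every strongly convergent method satisfying Assumption \ref{ass} has a Tikhonov coefficient.
\end{theorem}

\begin{proof}
Suppose that there is no such pair $(f,v)$. Take $m_0=6$ in Lemma \ref{spiral}, so that $l_0=55$, and put $e=v_{l_0}$. Let $K$ be the set of nonnegative sequences $\mu=(\mu_j)_{j\ge l_0}$ with $\|\mu\|_1\le L$. For $\mu\in K$ define
\[
f_\mu(x)=\frac12\sum_{j\ge l_0}\mu_j\ip{n_j}{x+e}_-^2,\qquad\text{so that}\qquad
-\nabla f_\mu(x)=\sum_{j\ge l_0}\mu_j\ip{n_j}{x+e}_-\,n_j .
\]
Since $f_\mu(-e)=0$, we have $f_\mu\in\F_L$. Let $x_\mu$ be its trajectory. By Lemma \ref{cont}, $x_\mu(t)$ and $\nabla f_\mu(x_\mu(t))$ are continuous in $\mu$ for the $\ell^1$ norm, for each $t$.

If $\mu$ is supported in $[l_0,l]$, then $f_\mu$ is polyhedral, and $\epsilon_{\mu,l}:=-\ip{\nabla f_\mu(x_\mu)}{v_l}\ge0$ by \eqref{geo}. Our supposition gives
\[
\ip{x_\mu(\infty)}{v_l}=\int h(\tau)\epsilon_{\mu,l}(\tau)\,d\tau .
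\]
By Fatou's lemma,
\begin{equation}\label{lsc}
\mu\mapsto\ip{x_\mu(\infty)}{v_l}\ \text{ is lower semicontinuous on }\{\mu\in K:\operatorname{supp}\mu\subset[l_0,l]\}.
\end{equation}

We now add the inequalities one at a time, as in a gliding hump argument. We construct $\mu^l\in K$ with support $[l_0,l]$ and $\|\mu^l\|_1<L$, and we put $w_l=x_{\mu^l}(\infty)+e$. The limit $x_{\mu^l}(\infty)$ minimizes $f_{\mu^l}$, so
\begin{equation}\label{feas}
\ip{w_l}{n_l}\ge0 .
\end{equation}
Let $\mu^{l_0}$ have the single entry $L/2$. Then $\nabla f_{\mu^{l_0}}(0)=0$, the trajectory is identically zero, and $w_{l_0}=v_{l_0}$.

Given $\mu^l$, convergence and continuity provide a time $t_l\ge l$ and a radius $r_l>0$ such that
\begin{equation}\label{freeze}
\|x_\mu(t_l)+e-w_l\|\le\tfrac14\quad\text{whenever }\mu\in K,\ \|\mu-\mu^l\|_1\le r_l .
\end{equation}
Obtain $\mu^{l+1}$ from $\mu^l$ by placing a number $\rho>0$ in position $l+1$. By \eqref{lsc}, we can take $\rho$ so small that $\|\mu^{l+1}\|_1<L$, that $\rho\le2^{i-l-1}r_i$ for $l_0\le i\le l$, and that
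\begin{equation}\label{irr}
\ip{w_{l+1}-w_l}{v_{l+1}}\ge-2^{-l}.
\end{equation}

By \eqref{feas}, \eqref{irr} and Lemma \ref{spiral}, $\ip{w_l}{v_l}\ge\frac12$ for all $l\ge l_0$. The limit $\mu=\lim\mu^l$ belongs to $K$ and satisfies $\|\mu-\mu^l\|_1\le r_l$ for all $l$. Thus \eqref{freeze} yields $\ip{x_\mu(t_l)+e}{v_l}\ge\frac14$. This is impossible, because $x_\mu(t_l)$ converges strongly and $v_l\rightharpoonup0$.
\end{proof}

\begin{corollary}\label{momentum}
A discrete method is not strongly convergent if each step $x_{k+1}-x_k$ is a prescribed nonnegative combination of $-\nabla f(x_0),\dots,-\nabla f(x_k)$. This applies, for all $s_k,\beta_k\ge0$, to the heavy ball method
\[
x_{k+1}=x_k-s_k\nabla f(x_k)+\beta_k(x_k-x_{k-1}),\qquad x_{-1}=x_0,
\]
and to Nesterov's method
\[
z_{k+1}=x_k-s_k\nabla f(x_k),\qquad x_{k+1}=z_{k+1}+\beta_k(z_{k+1}-z_k),\qquad z_0=x_0 .
\]
\end{corollary}

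\begin{proof}
Here $H(k,i)$ is nonnegative and nondecreasing in $k$, so $0\le H\le h$. Apply Lemma \ref{dom} and Theorem \ref{main}. The hypothesis holds for the heavy ball method by induction. For Nesterov's method, note that $d_k=x_k-z_k$ satisfies $d_0=0$, $d_{k+1}=\beta_k(d_k-s_k\nabla f(x_k))$ and $x_{k+1}-x_k=d_{k+1}-s_k\nabla f(x_k)$.
\end{proof}

\begin{remark}
If $(\beta_k)$ is bounded, strong convergence of $(z_k)$ implies that of $(x_k)$ to the same limit. Hence the weak convergence theorem of \cite{BFN} cannot be upgraded for either sequence. The same holds for FISTA, which reduces to Nesterov's method on smooth problems.
\end{remark}

\begin{corollary}\label{ode}
Let $\gamma,\epsilon,\beta$ be continuous on $[t_0,+\infty)$, with $\beta\ge0$. Suppose that, for every $f\in\F_L$, every solution of \eqref{IGS} converges strongly to a minimizer. Then every solution of
\begin{equation}\label{free}
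\ddot\varphi+\gamma(t)\dot\varphi+\epsilon(t)\varphi=0
\end{equation}
tends to zero. In particular, the hypothesis fails for $\epsilon=0$, whatever $\gamma$ and $\beta$ are.
\end{corollary}

\begin{proof}
Taking $f=0$ shows that all solutions of \eqref{free} converge. If one limit is nonzero, there is a solution $\varphi\to1$. Choose $t_*$ with $\frac12\le\varphi\le2$ on $[t_*,+\infty)$, and put $P(t)=\varphi(t)^2\exp(\int_{t_*}^t\gamma)$. On this interval \eqref{IGS} reads
\[
\frac{d}{dt}\Big(P\frac{d}{dt}\frac{x}{\varphi}\Big)=-\frac{P\beta}{\varphi}\nabla f(x).
\]
So the solutions with $x(t_*)=\dot x(t_*)=0$ satisfy \eqref{M} on $[t_*,+\infty)$ with
\[
H(t,\tau)=\varphi(t)\,\frac{P(\tau)\beta(\tau)}{\varphi(\tau)}\int_\tau^t\frac{du}{P(u)} .
\]
Assumption \ref{ass} holds and $0\le H\le2h$. Lemma \ref{dom} now contradicts Theorem \ref{main}.
\end{proof}

We turn to system \eqref{PD}. Its primal regularization is covered by Corollary \ref{ode}. The dual one needs a separate argument: for differentiable $f$ the multipliers form an affine set, so the cones used above can only be imitated over finite time intervals.

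\begin{theorem}\label{both}
Let $\alpha>0$, $\alpha\theta>1$, $0\le q<1$, $p>0$ and $c_1,c_2\ge0$.
\begin{itemize}
\item[(i)] Suppose that $c_1=0$ or $s<p-q-1$. Let $\ker A$ be infinite dimensional and $b\in A(\mathcal{X})$. Then there is a convex $f$ with $1$-Lipschitz gradient and $\Omega\ne\emptyset$ such that, for some solution of \eqref{PD}, $x(t)$ does not converge strongly to a solution of \eqref{P}.
\item[(ii)] Suppose that $c_2=0$ and $s>p-q-1$. Then there are a convex $f$ on $\ell^2$ with $1$-Lipschitz gradient and a compact $A:\ell^2\to\ell^2$ such that, with $b=0$, we have $\Omega\ne\emptyset$ and the solution of \eqref{PD} with zero initial data has a bounded multiplier $\lambda(t)$ that does not converge strongly.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{(i)} Let $\Pi$ be the orthogonal projection onto a copy of $\ell^2$ in $\ker A$, and let $f=F\circ\Pi$ with $F\in\F_1$. Some minimizer of $f$ is feasible, so $\Omega\neq\emptyset$ and $\Pi$ maps solutions of \eqref{P} to minimizers of $F$. Since $\Pi A^*=0$, the curve $\Pi x$ solves \eqref{IGS} for $F$, with $\gamma=\alpha t^{-q}$, $\beta=t^s$ and $\epsilon=c_1t^{s-p}$. By Corollary \ref{ode}, it suffices to find a solution of \eqref{free} with limit $1$.

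For $c_1=0$ take $\varphi=1$. Otherwise put $\Gamma(t)=\alpha t^{1-q}/(1-q)$. We have $\int_u^\infty e^{\Gamma(u)-\Gamma(\tau)}d\tau=\mathcal{O}(u^q)$, and $u^q\epsilon(u)$ is integrable. So for large $t_*$ the map
\[
\varphi\mapsto1+\int_t^\infty\int_{t_*}^\tau e^{\Gamma(u)-\Gamma(\tau)}\epsilon(u)\varphi(u)\,du\,d\tau
\]
is a contraction on the bounded continuous functions on $[t_*,+\infty)$. Its fixed point extends to the required solution.

\textbf{(ii)} Put $\nu=1+q+s>p$. Let $m_0$ be large and let $l_0$ be as in Lemma \ref{spiral}. Below, $C$ denotes constants that do not depend on $m_0$, $j$ or $l$. Set
\[
R_l=e^{l^2},\qqu T_l=R_l^{2/\nu},\qquad \mu_l=T_l^{-p},\qquad \sigma_l=\Big(\frac{\mu_l}{R_lR_{l-1}}\Big)^{1/2}.
\]
For $x=(x_j)_{j\ge l_0}\in\ell^2$ define
\[
Ax=\sum_{j\ge l_0}\sigma_jx_jn_j,\qquad
\phi(x)=\frac12\sum_{j\ge l_0}\big(\mu_j(x_j)_+^2+(x_j)_-^2\big),\qquad
f(x)=\phi(x)+\ip{v_{l_0}}{Ax}.
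\]
Then $A$ is compact, $\|A\|\le1$, $\nabla f$ is $1$-Lipschitz and $(0,-v_{l_0})\in\Omega$. Put $w=\lambda+v_{l_0}$, so that $\nabla f(x)+A^*\lambda=\nabla\phi(x)+A^*w$ and $w(t_0)=v_{l_0}$.

\emph{Step 1: energy estimates.} We adapt the energy of \cite[Lemma 3.1]{ZHF}. Let $\Phi_t(x)=\phi(x)+\frac{c_1}{2t^p}\|x\|^2$, $k(t)=\alpha\theta-1-\theta qt^{q-1}$ and
\[
\mathcal{E}(t)=\theta^2t^{2q+s}\Phi_t(x)+\frac12\|x+\theta t^q\dot x\|^2+\frac{k(t)}2\|x\|^2+\frac\theta2\|w\|^2 .
\]
Using \eqref{PD}, $\partial_t\Phi_t\le0$ and $\ip{\nabla\Phi_t(x)}{x}=2\Phi_t(x)$, we get
\[
\dot{\mathcal{E}}\le\theta t^{q+s}\big(\theta(2q+s)t^{q-1}-2\big)\Phi_t(x)-\theta t^qk\|\dot x\|^2+\frac{\dot k}{2}\|x\|^2 .
\]
Fix $t_*\ge t_0$ such that $k(t)\ge(\alpha\theta-1)/2$ and $\theta|2q+s|t^{q-1}\le\frac12$ for $t\ge t_*$. On $[t_0,t_*]$, Gronwall's lemma bounds $(x,\dot x,w)$ by $C$. For $t\ge t_*$ we have $\dot{\mathcal{E}}\le-\theta t^{q+s}\phi(x)+Ct^{q-2}\mathcal{E}$, and $t^{q-2}$ is integrable. Therefore $\|w\|\le C$ and $\int_{t_0}^\infty t^{q+s}\phi(x)\,dt\le C$. The Cauchy--Schwarz inequality gives, for all $T\ge t_0$,
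\begin{equation}\label{cs}
\int_{t_0}^Tt^{q+s}(x_j)_-\,dt\le CT^{\nu/2},\qquad
\int_{t_0}^Tt^{q+s}|x_j|\,dt\le CT^{\nu/2}\mu_j^{-1/2}.
\end{equation}

\emph{Step 2: an average of the multiplier.} Let $W=w-\theta t^{2q+s}Ax$. The dual equation becomes
\begin{equation}\label{W}
\dot W=\zeta(t)Ax,\qquad W(t_0)=v_{l_0},\qquad \zeta(t)=t^{q+s}\big(1-\theta(2q+s)t^{q-1}\big).
\end{equation}
We have $|\zeta|\le Ct^{q+s}$, and $\zeta>0$ on $[t_*,+\infty)$. On that interval $w-W=\vartheta\dot W$, where $\vartheta=\theta t^{2q+s}/\zeta$ satisfies $0<\vartheta\le Ct^q$ and $|\dot\vartheta|\le Ct^{q-1}$. Solving this linear equation and using $\int dt/\vartheta=+\infty$, we see that $\|W\|\le C$ and that $W$ converges strongly if $w$ does. It remains to verify the hypotheses of Lemma \ref{spiral} for $w_l=W(t_l)$, with suitable times $t_l\to+\infty$. Take $m_0$ so large that $T_l\ge\max\{t_*,1\}$ and $T_{l+1}>2T_l$ for $l\ge l_0$.

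\emph{Step 3: choice of the times.} Let $\psi_0$ be a smooth probability density supported in $(1,2)$, and let $\psi(t)=T_l^{-1}\psi_0(t/T_l)$. The $l$-th coordinate of the primal equation is
\[
\ddot x_l+\alpha t^{-q}\dot x_l+t^s\big(\mu_l(x_l)_+-(x_l)_-+c_1t^{-p}x_l+\sigma_l\ip{n_l}{w}\big)=0 .
\]
Multiply by $t^{-s}\psi$ and integrate by parts. Since $|(t^{-s}\psi)''|+|(t^{-s-q}\psi)'|\le CT_l^{-\nu-1}$ and $T_l^{-\nu}\le T_l^{-p}=\mu_l$, we obtain from \eqref{cs}
\[
\int\psi\ip{n_l}{w}\,dt\ge-\frac{C\mu_l}{\sigma_lT_l}\int_{T_l}^{2T_l}|x_l|\,dt\ge-\frac{C\mu_l^{1/2}}{\sigma_lR_l}=-C\Big(\frac{R_{l-1}}{R_l}\Big)^{1/2}\ge-Ce^{-l}.
\]
Also $\|\int\psi(w-W)\,dt\|=\|\int(\psi\vartheta)'W\,dt\|\le CT_l^{q-1}$. Hence there is $t_l\in[T_l,2T_l]$ with
\begin{equation}\label{d1}
\ip{W(t_l)}{n_l}\ge-C(e^{-l}+T_l^{q-1}).
\end{equation}

\emph{Step 4: the increments.} By \eqref{W},
\[
\ip{W(t_{l+1})-W(t_l)}{v_{l+1}}=\sum_{j\ge l_0}\sigma_j\ip{n_j}{v_{l+1}}\int_{t_l}^{t_{l+1}}\zeta x_j\,dt .
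\]
By \eqref{geo}, the terms with $j<J_l:=l+1-12(l+1)^{2/3}$ vanish. For $j\le l+1$ the inner product is nonnegative, so only $(x_j)_-$ matters and the first bound in \eqref{cs} applies. For $j\ge l+2$ we use the second bound. This gives
\begin{equation}\label{d2}
\ip{W(t_{l+1})-W(t_l)}{v_{l+1}}\ge-CR_{l+1}\Big(\sum_{j\ge J_l}\sigma_j+\sum_{j\ge l+2}(R_jR_{j-1})^{-1/2}\Big)\ge-Ce^{-l},
\end{equation}
where the last step uses $\sigma_j\le R_{j-1}^{-1-p/\nu}$ and $J_l/l\to1$. In the same way, since $\ip{n_{l_0}}{v_{l_0}}=0$,
\begin{equation}\label{d3}
\ip{W(t_{l_0})}{v_{l_0}}\ge1-CR_{l_0}\sum_{j>l_0}(R_jR_{j-1})^{-1/2}\ge1-Ce^{-l_0}.
\end{equation}
By \eqref{d1}--\eqref{d3}, Lemma \ref{spiral} applies with $\eta_l=C(e^{-l}+T_l^{q-1})$ once $m_0$ is large enough. Thus $W$, and hence $\lambda$, does not converge strongly.
\end{proof}

\begin{remark}
The reduction in (i) uses only that the coupling terms lie in the range of $A^*$. It therefore also applies to the unregularized systems of \cite{ZLC,HHF,BN21}, and shows that the weak convergence in \cite{BN21} cannot be upgraded.
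\end{remark}

We next prove a converse of Theorem \ref{main} for Mann's general averaging scheme \cite{Man}. Let $T:\ell^2\to\ell^2$ be nonexpansive with $\Fix T\ne\emptyset$, and let
\begin{equation}\label{Mann}
x_0=0,\qquad x_k=\sum_{j<k}\pi_{kj}Tx_j,\qquad \pi_{kj}\ge0,\quad\sum_{j<k}\pi_{kj}\le1 .
\end{equation}
The remaining mass is placed on $x_0$. This covers every scheme that takes prescribed convex combinations of earlier iterates and their images. Define $H(k,i)\in[0,1]$ by $H(k,i)=\pi_{ki}+\sum_{i<j<k}\pi_{kj}H(j,i)$. Then every sequence $\xi$ satisfies
\begin{equation}\label{rec}
(H\xi)_k=\sum_{j<k}\pi_{kj}\big((H\xi)_j+\xi_j\big).
\end{equation}
Consequently $x=-Hg$, where $g_i=x_i-Tx_i$.

\begin{theorem}\label{mann}
Suppose that the kernel of \eqref{Mann} satisfies Assumption \ref{ass}. The following are equivalent:
\begin{itemize}
\item[(i)] for every such $T$, $(x_k)$ converges strongly to a fixed point;
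\item[(ii)] for every such $T$, $(x_k)$ converges weakly to a fixed point, and $H$ has a Tikhonov coefficient.
\end{itemize}
In this case the points $a_N=-\sum_{i<N}h_ig_i$ converge to an anchor $a$, with $\|a_N-a\|\le o(1)\dist(0,\Fix T)$ uniformly in $T$, and
\[
\lim_{k\to+\infty}x_k=\operatorname{proj}_{\Fix T}(a).
\]
If $h=0$, the limit is the fixed point of minimal norm.
\end{theorem}

\begin{proof}
For $f\in\F_2$ the map $T=I-\nabla f$ is nonexpansive. So (i) implies (ii) by Theorem \ref{main}.

Assume (ii) and fix $\eta>0$. Let $\epsilon$ be a Tikhonov coefficient. The gap $\lim H\epsilon-\sum h_i\epsilon_i$ is positive by Lemma \ref{dom}, and it is unchanged when finitely many $\epsilon_i$ are set to zero. After doing so and rescaling, we have $\sum h_i\epsilon_i\le\eta$ and $\lim H\epsilon\ge1$. Choose $N$, independent of $T$, with $(H\epsilon)_k\ge\frac12$ for $k\ge N$. For $N'>N$ put $U_k=\sum_{i<\min\{k,N'\}}H(k,i)\epsilon_i$. Using \eqref{rec}, we have
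\begin{equation}\label{U}
U_k\ge\tfrac12\ \ (N\le k<N'),\qquad U_k\ge\sum_{N\le j<k}\pi_{kj}U_j,\qquad\lim_{k\to+\infty} U_k\le\eta .
\end{equation}

\emph{Strong convergence.} Let $\bar x$ be the weak limit, $R=\|\bar x\|$ and $d_k=\|x_k-\bar x\|^2$. By induction, $\|Tx_k-\bar x\|^2\le d_k\le R^2$. For $k\ge N$ write
\[
x_k-\bar x=\sum_{N\le j<k}\pi_{kj}(Tx_j-\bar x)+\chi_ky_k,\qquad\chi_k=1-\sum_{N\le j<k}\pi_{kj},
\]
where $y_k$ is a convex combination of $-\bar x,Tx_0-\bar x,\dots,Tx_{N-1}-\bar x$. As in the usual analysis of Halpern's iteration, the inequality $\|u+v\|^2\le\|u\|^2+2\ip{v}{u+v}$ gives
\begin{equation}\label{key}
d_k\le\sum_{N\le j<k}\pi_{kj}\|Tx_j-\bar x\|^2+2\chi_k\ip{y_k}{x_k-\bar x}.
\end{equation}
By weak convergence we can choose $N'$ with $\ip{y_k}{x_k-\bar x}\le\eta$ for $k\ge N'$. Then \eqref{U}, \eqref{key} and induction yield $d_k\le2\eta+2R^2U_k$ for all $k\ge N$. Hence $\limsup d_k\le2\eta(1+R^2)$, which proves (i).

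\emph{Convergence of the anchor.} Let $z$ be the fixed point of minimal norm, and let $N'>N$ be arbitrary. For $k\ge N$ put $\tilde x_k=-\sum_{i<N}H(k,i)g_i$. By \eqref{rec},
\[
\tilde x_k=\sum_{j<N}\pi_{kj}Tx_j+\sum_{N\le j<k}\pi_{kj}\tilde x_j .
\]
So all the points $\tilde x_k$ and $Tx_k$ lie within distance $\|z\|$ of $z$. Define $G_k=\tilde x_k-Tx_k$ for $N\le k<N'$, and $G_k=\sum_{N\le i<N'}H(k,i)g_i$ for $k\ge N'$. In the first range $\|G_k\|\le2\|z\|$. In the second, \eqref{rec} gives $G_k=\sum_{N\le j<k}\pi_{kj}G_j$. By \eqref{U} and induction, $\|G_k\|\le4\|z\|U_k$. Letting $k\to+\infty$, we get $\|a_N-a_{N'}\|\le4\eta\|z\|$. Thus $(a_N)$ is Cauchy, with the stated uniformity.

\emph{Identification of the limit.} Inequality \eqref{key} holds for every $N$. Put
\[
\omega_i=d_i-\|Tx_i-\bar x\|^2,\qquad D_k=\sum_{N\le i<k}H(k,i)\omega_i,\qquad\rho_N=\sup_{k\ge N}\|x_k-\bar x\|.
\]
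Adding \eqref{key} and the recursion \eqref{rec} for $D_k$ gives
$d_k+D_k\le\sum_{N\le j<k}\pi_{kj}(d_j+D_j)+2\chi_kR\rho_N$.
Hence $D_k\le2R\rho_N$. For $y\in\Fix T$, expanding $\|Tx_i-y\|^2\le\|x_i-y\|^2$ gives $2\ip{g_i}{y-\bar x}\le\omega_i$. Therefore
\[
\ip{\tilde x_k-x_k}{y-\bar x}=\sum_{N\le i<k}H(k,i)\ip{g_i}{y-\bar x}\le R\rho_N .
\]
Let $k\to+\infty$ and then $N\to+\infty$. We obtain $\ip{a-\bar x}{y-\bar x}\le0$ for all $y\in\Fix T$, as required.
\end{proof}

Finally, we show that the bias of a regularized method is a cost of strong convergence itself. Assumption \ref{ass} is not needed here.

\begin{theorem}\label{bias}
Let \eqref{M} be a strongly convergent discrete method with $H\ge0$. Then there is a polyhedral problem $f$ such that
\[
\sum_{k\ge1}k\,\sup_{i\ge k}\|\nabla f(x_i)\|=+\infty .
\]
In particular, on this problem $\|\nabla f(x_k)\|$ is not $\mathcal{O}(k^{-2}\log^{-1-\delta}k)$ for any $\delta>0$.
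\end{theorem}

\begin{proof}
For $0<\kappa\le L$, let $P_k(\kappa)$ and $u_k(\kappa)$ be the iterates for the scalar functions $\frac\kappa2(1-x)^2$ and $\frac\kappa2(1-x)_+^2$. Thus
\[
P_k=\kappa\sum_{i<k}H(k,i)(1-P_i),\qquad u_k=\kappa\sum_{i<k}H(k,i)(1-u_i)_+ .
\]
There is $M\ge1$ with $|P_k(\kappa)|\le M$ and $0\le u_k(\kappa)\le M$ for all $k$ and $\kappa$. Otherwise, for one of the two families, we could choose $\kappa_n$ for which some iterate exceeds $4^n$ in absolute value. The corresponding function $\sum_n\frac{\kappa_n}2(2^{-n}-\xi_n)^2$ or $\sum_n\frac{\kappa_n}2(2^{-n}-\xi_n)_+^2$ of $\xi\in\ell^2$ belongs to $\F_L$. By homogeneity its trajectory would be unbounded.

Now $P_k$ is a polynomial of degree at most $k$, and $P_k'(0)=\sum_{i<k}H(k,i)$. Markov's inequality $\max_{[0,L]}|P'|\le\frac{2k^2}{L}\max_{[0,L]}|P|$ for such polynomials gives $\sum_{i<k}H(k,i)\le2Mk^2/L$. Given $N\ge1$, take $\kappa=L/(4MN^2)$. Then $u_i\le\frac12$ for $i<N$, and $u_k\le M$ implies
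\begin{equation}\label{col}
\sum_{i<\min\{k,N\}}H(k,i)\le\frac{8M^2N^2}{L},\qquad\forall k,N\ge1 .
\end{equation}

By \eqref{col} and a diagonal argument, $H(k,i)\to h_i\in[0,+\infty)$ for every $i$ along some subsequence of indices $k$. Let $f$ and $\epsilon$ be given by Theorem \ref{main} for this $h$, and put $r_k=\sup_{i\ge k}\|\nabla f(x_i)\|$. Suppose that $\sum kr_k<+\infty$. Since $(r_k)$ is nonincreasing, $\sum_j4^jr_{2^j}<+\infty$. By \eqref{col},
\[
\sup_k\sum_{2^J\le i<k}H(k,i)\epsilon_i\le\frac{32M^2}{L}\sum_{j\ge J}4^jr_{2^j}\longrightarrow0\qquad(J\to+\infty).
\]
So $(H\epsilon)_k\to\sum h_i\epsilon_i$ along the subsequence, contrary to the choice of $\epsilon$.
\end{proof}

\section{Examples}

Weak and strong convergence coincide in finite dimensions, so we illustrate the results by exact computations instead of simulations. The first example shows why a Tikhonov term has to be defined through the kernel.

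\begin{example}
Let $\alpha>1$ and $\beta\ge1$. Consider the system with Hessian damping
\[
\ddot x+\frac\alpha t\dot x+\frac{d}{dt}\nabla f(x)+\frac\beta t\nabla f(x)=0 ,
\]
understood as $\dot x=y-\nabla f(x)$, $\dot y+\frac\alpha ty=\frac{\alpha-\beta}{t}\nabla f(x)$, with $x(t_0)=y(t_0)=0$. Its kernel is
\[
H(t,\tau)=\frac{\beta-1}{\alpha-1}+\frac{\alpha-\beta}{\alpha-1}\Big(\frac\tau t\Big)^{\alpha-1}.
\]
For $\beta>1$, $H$ lies between the positive constants $1$ and $h=\frac{\beta-1}{\alpha-1}$. By Lemma \ref{dom} and Theorem \ref{main}, the system is not strongly convergent. For $\beta=1$, $H$ is the kernel of Remark \ref{flow} with $\epsilon(t)=(\alpha-1)/t$, a correspondence observed in \cite{BN24}. The trajectory then converges strongly to the minimal norm solution by \cite{CPS}, although the equation displays no Tikhonov term.
\end{example}

The second example shows that the exponent $2$ in Theorem \ref{bias} is optimal. It uses the familiar device of restarting with decreasing regularization \cite{AZH}.

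\begin{example}\label{sharp}
By rescaling, assume $L=\frac12$. For $j\ge1$ let $\epsilon_j=4^{-j}$ and $F_j=f+\frac{\epsilon_j}2\|\cdot\|^2$. Stage $j$ performs $6\cdot2^j$ steps of
\[
z_{n+1}=y_n-\nabla F_j(y_n),\qquad y_{n+1}=z_{n+1}+\frac{1-2^{-j}}{1+2^{-j}}(z_{n+1}-z_n).
\]
It starts with $y_0=z_0$ equal to the last point $z$ of the previous stage, or to $0$ if $j=1$. Let $(x_k)$ list all the points $y_n$ at which a gradient is evaluated. In stage $j$, $\epsilon_j=\mathcal{O}(k^{-2})$.

\emph{The kernel is nonnegative.} With $\omega=1-2^{-j}$ and $z_{-1}=z_0$, the recursion reads $z_{n+1}=2\omega z_n-\omega^2z_{n-1}-\nabla f(y_n)$. Hence
\[
z_n=(1+2^{-j}n)\omega^nz_0-\sum_{i<n}(n-i)\omega^{n-i-1}\nabla f(y_i).
\]
Since $y_n=(z_{n+1}+\nabla f(y_n))/(1-\epsilon_j)$, induction over the stages gives $H\ge0$.

\emph{A recursion for the gaps.} Let $x^*$ be the minimal norm minimizer of $f$. Put
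\[
\rho(\epsilon)=\min f+\tfrac\epsilon2\|x^*\|^2-\min\big(f+\tfrac\epsilon2\|\cdot\|^2\big),\qquad
E_\epsilon=f+\tfrac\epsilon2\|\cdot\|^2-\min\big(f+\tfrac\epsilon2\|\cdot\|^2\big).
\]
It is classical that the minimizer of $E_\epsilon$ converges strongly to $x^*$ as $\epsilon\to0$. Thus $0\le\rho(\epsilon)=o(\epsilon)$. For a polyhedral problem, \eqref{hof} and $\|x\|^2\ge\|x^*\|^2-2\|x^*\|\dist(x,\operatorname{argmin}f)$ give $\rho(\epsilon)\le\epsilon^2\|x^*\|^2/(4\kappa_f)$. The identity
\[
4E_{\epsilon/4}+3E_{2\epsilon}=7E_\epsilon+4\rho(\epsilon/4)+3\rho(2\epsilon)-7\rho(\epsilon)
\]
implies $E_{\epsilon/4}\le2E_\epsilon+\rho(\epsilon/4)+\rho(2\epsilon)$.

Let $\Delta_j$ be the value of $E_{\epsilon_j}$ at the start of stage $j$. Nesterov's estimate for $1$-smooth, $\epsilon_j$-strongly convex functions \cite[Section 2.2]{Nes} gives $E_{\epsilon_j}(z_n)\le2(1-\sqrt{\epsilon_j})^n\Delta_j$. Therefore
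\[
\Delta_{j+1}\le4e^{-6}\Delta_j+\rho(\epsilon_j/4)+\rho(2\epsilon_j).
\]
Since $4e^{-6}<\frac1{32}$, we get $\Delta_j=o(\epsilon_j)$ in general, and $\Delta_j=\mathcal{O}(\epsilon_j^2)$ on polyhedral problems.

\emph{Convergence and rate.} Convexity and $1$-smoothness give
$E_{\epsilon_j}(z_{n+1})+\frac12\|z_{n+1}-z_n\|^2\le E_{\epsilon_j}(z_n)+\frac12\|y_n-z_n\|^2$.
So $E_{\epsilon_j}(z_n)+\frac12\|y_n-z_n\|^2\le\Delta_j$ throughout stage $j$. It follows that
\[
\|y_n-\operatorname{argmin}F_j\|\le\sqrt{2\Delta_j/\epsilon_j}+\sqrt{2\Delta_j},\qquad
\|\nabla f(y_n)\|\le2\sqrt{2\Delta_j}+\epsilon_j\|y_n\| .
\]
Hence $x_k\to x^*$ strongly for every $f\in\F_L$, and $\|\nabla f(x_k)\|=\mathcal{O}(k^{-2})$ on every polyhedral problem.
\end{example}

\section{Conclusion}

Among methods with prescribed coefficients and nonnegative limiting weights, Tikhonov regularization is the only route to strong convergence. In system \eqref{PD} it is needed in both variables, and for fixed-step methods with nonnegative weights it excludes linear convergence on some finite system of linear inequalities. We have proved the converse only for Mann iterations; whether weak convergence and a Tikhonov coefficient suffice for second-order systems remains open. Methods whose coefficients depend on the problem, such as Haugazeau-type schemes \cite{BC}, are outside the scope of these results.

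\end{document}
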